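# When Do Bounded Payoffs Stay Itemwise? A Three-Vote Construction and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployment map turns pairwise evidence into the payoff of a game. Among continuous edgewise maps, only multiples of the logit send every Bradley–Terry table to score differences, so no nonzero bounded map does. We show that consulting one more response removes this obstruction: count the vote between two responses only when a random anchor response splits them. With independent votes and a full-support anchor law, the resulting payoff is bounded, keeps the sign of every margin, and is additive exactly on Bradley–Terry tables and their limits. Among maps that apply one kernel to independent anchors and preserve signs and scalarity for every anchor law, three votes are necessary, and this is the only three-vote map up to scale. If the payoff's cyclic part has mean absolute value at most $\varepsilon\le1/2$, a Bradley–Terry model has average excess log-loss at most $50\sqrt{\varepsilon\log(2/\varepsilon)}$, for any number of responses and with no bound on the logits. Two lower bounds cover continuous kernels with any fixed number of anchors. No scalarity-preserving map improves the exponent $1/2$. If the map also preserves signs, its maximin policy under uniform anchors can lose to a single response with probability arbitrarily close to one.

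## 1 Introduction

Scores describe responses; games consume payoffs. A preference pipeline connects the two through a deployment map. Logit payoffs reduce to score differences under the Bradley–Terry model (Bradley & Terry, 1952), but they are unbounded and have no unbiased estimator from a fixed number of votes. Expected-win payoffs are bounded and need one vote (Munos et al., 2024), but they lose additivity. We ask whether one payoff can have both advantages while still recording who beats whom.

For responses $i,j$ with log-odds $\theta_{ij}$, the expected-win margin is $a_{ij}=\tanh(\theta_{ij}/2)$. Strengths $9,3,1$ for responses $A,B,C$ give $a_{AB}=a_{BC}=1/2$ and $a_{AC}=4/5$. The logits are additive, yet the margins have circulation $1/5$. The opposite failure also occurs: margins $2/5,2/5,4/5$ are additive although no Bradley–Terry model produces them.

Anonymous (2027, Proposition 3.1) proves that a continuous map applied to each logit preserves all score differences only if it is linear. That paper therefore audits source and deployment geometry separately. It finds nonadditive expected-win payoffs in 84–89% of the UltraFeedback records examined, although their logits are exactly additive. Replacing a table by win-rate differences restores additivity, but it erases every real cycle and can demote a response that beats all others.

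Our construction shows that this boundary is specific to edgewise maps. To compare $i$ with $j$, draw an anchor $k$ and collect independent votes $Y_{ij},Y_{ik},Y_{jk}\in\{-1,1\}$. Pay

$$Y_{ij}\,(1-Y_{ik}Y_{jk}).\tag{1.1}$$

The direct vote counts twice when exactly one of $i,j$ beats the anchor, and is discarded otherwise. On Bradley–Terry tables the mean of (1.1) is a difference of itemwise rewards. On every table it has the sign of $a_{ij}$, provided the anchor law has full support.

**Contributions.** **First**, we show that this bounded payoff neither creates nor hides nonadditivity within a rubric, and that with uniform anchors it distorts margins by the least possible factor (Sections 3 and 4.1). **Second**, we prove that it is the unique three-vote anchor map preserving signs and scalarity, and that two votes do not suffice (Section 4.2). **Third**, we bound the Bradley–Terry misfit by the payoff's cyclic part, uniformly in the number of responses and the size of the logits (Section 4.3). **Fourth**, we show that for continuous kernels, no fixed number of further anchors improves that exponent or restores a win-rate guarantee (Section 4.4).

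## 2 Related Work and Mathematical Distinction

**Edgewise payoff maps.** Azar et al. (2024) apply a general map to preference probabilities; the identity map gives their IPO policy, a softmax of win rates. Shi et al. (2025) characterize the continuous edgewise maps whose equilibria lie in the Smith set, extending Liu et al. (2026). They note that the logit has this property and recovers reward maximization on Bradley–Terry data. Vadori & Savani (2024) use invertible maps to make Elo ratings respect transitivity. Xing (2026) shows that a Bradley–Terry fit can reverse a transitive majority order. Our payoff combines boundedness, sign preservation and exact additivity on Bradley–Terry tables, which no continuous edgewise map can do.

**Classical identities.** We use the gradient–cycle decomposition of Jiang et al. (2011). The algebra behind (1.1) is the addition formula for $\tanh$. It is also the conditioning identity that derives Bradley–Terry probabilities from the Rasch model (Andrich, 1978; Hamilton et al., 2023). The triangle polynomial below is Kolmogorov's reversibility criterion. We claim none of these identities; our results concern the payoff built from them on arbitrary tables.

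**Local evidence for a global score.** Fox & Sudakov (2008) prove that a tournament $\epsilon$-far from transitive has cyclic-triangle density of order at least $\epsilon^2$. Georgakopoulos & Tyros (2016) bound the $L_1$ distance to Bradley–Terry by the average single-edge change needed to repair a triangle. Their statistic is unsigned and is discontinuous at deterministic preferences. Makur & Singh (2025) test Bradley–Terry fit when probabilities are bounded away from zero and one. Theorem 4.3 covers all win probabilities and controls log-loss. Its hypothesis involves only a signed average over triangles, in which opposite defects can cancel.

## 3 Anchor-Conditioned Edge Geometry

A *table* is a skew matrix $a\in[-1,1]^{m\times m}$, with win probabilities $p_{ij}=(1+a_{ij})/2$. It is *interior* if every $|a_{ij}|<1$, and then $\theta_{ij}=\log(p_{ij}/p_{ji})$. It is *scalar* if $a_{ij}=\tanh\{(u_i-u_j)/2\}$ for some $u\in\mathbb R^m$, or if it is a limit of such tables. A skew matrix $M$ is *additive* if $M_{ij}=v_i-v_j$ for some $v$. A *maximin policy* of $M$ is a distribution $\pi$ with $M\pi\le0$.

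Fix an anchor law $\mu$ on the responses. Expectations over indices use independent draws from $\mu$, and $\|M\|_r=(\mathbb E|M_{ij}|^r)^{1/r}$. Circulation and cyclic part are

$$\partial M_{ijk}=M_{ij}+M_{jk}+M_{ki},\qquad (MP_{\mathsf C})_{ij}=\mathbb E_k\,\partial M_{ijk}.$$

Thus $M$ is additive exactly when $MP_{\mathsf C}=0$. For uniform $\mu$, $P_{\mathsf C}$ is the usual Hodge projector.

The *anchored payoff* is the mean of (1.1):

$$T_\mu(a)_{ij}=a_{ij}d_{ij},\qquad d_{ij}=1-\mathbb E_k\,a_{ik}a_{jk}.\tag{3.1}$$

Write $b_i=\mathbb E_k a_{ik}$ for the mean margin of $i$, an affine function of its win rate.

**Proposition 3.1 (Hodge split of the anchored payoff).** *For every table and anchor law,*

$$T_\mu(a)_{ij}=b_i-b_j+\xi_{ij},\qquad \xi_{ij}=4\,\mathbb E_k\,(p_{ij}p_{jk}p_{ki}-p_{ji}p_{kj}p_{ik}),\tag{3.2}$$

*and $\xi=T_\mu(a)P_{\mathsf C}$. For $i\ne j$, $\mu_i+\mu_j\le d_{ij}\le2-\mu_i-\mu_j$.*

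The gradient part is the same as that of the expected-win table. The cyclic part is four times the signed probability that the three votes form a cycle. With uniform anchors, each margin is multiplied by a factor between $2/m$ and $2(m-1)/m$. This ratio cannot be improved, even by a map that reads the whole table.

**Proposition 3.2 (Least distortion).** *Suppose a map sends each interior table on $m$ responses to a skew payoff $M_{ij}=\lambda_{ij}(a)a_{ij}$, with $0<\lambda_-\le\lambda_{ij}(a)\le\lambda_+$. If it sends interior scalar tables to additive payoffs, then $\lambda_+/\lambda_-\ge m-1$.*

To state the remaining limits, define an *anchor map with $s$ anchors* by

$$\mathcal T_\mu(a)_{ij}=\mathbb E_{k_1,\dots,k_s}H\big(a[i,j,k_1,\dots,k_s]\big).\tag{3.3}$$

Here $a[\cdot]$ is the induced table, with repeated indices allowed. The kernel $H$ is continuous on all tables of size $s+2$, including noninterior ones. It changes sign when its first two indices are exchanged, and it does not depend on $m$ or $\mu$. The map:

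- *preserves scalarity* if $\mathcal T_\mu(a)$ is additive for every $m$, every $\mu$ and every scalar $a$;
- *preserves signs* if $\operatorname{sign}\mathcal T_\mu(a)_{ij}=\operatorname{sign}a_{ij}$ for every $m$, every $\mu$ and every interior $a$;
- *uses $N$ votes* if $H$ is a polynomial of degree at most $N$.

The last class contains the mean of every bounded protocol that requests at most $N$ votes among these responses, even adaptively.

**Assumptions and scope.** Votes are independent given the table, and a comparison of a response with itself is a fair coin. Anchor laws may have zero entries unless full support is stated. All results concern population tables.

## 4 Preserve, Identify, Certify, Bound

This section first matches deployment geometry to source geometry, then shows that the construction is forced, and finally determines what more anchors can add. Proofs are in Appendix A.

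### 4.1 A bounded payoff with the source's geometry

**Theorem 4.1 (Faithful bounded deployment).** *The anchored payoff preserves signs and scalarity, uses three votes, and has entries in $[-2,2]$. If $\mu$ has full support, it keeps the signs of every table, and $T_\mu(a)$ is additive if and only if $a$ is scalar. If $a$ is interior with $\max_{ij}|\theta_{ij}|\le\alpha$, then*

$$\frac{\|\theta P_{\mathsf C}\|_2}{2\cosh^3(\alpha/2)}\ \le\ \|T_\mu(a)P_{\mathsf C}\|_2\ \le\ \frac{\|\theta P_{\mathsf C}\|_2}{2}.\tag{4.1}$$

The upper bound does not involve $\alpha$, so any certified source gap also certifies payoff additivity. To state the consequence for decisions, let $\pi_A$ be the entropy-regularized Nash policy of a skew payoff $A$, with temperature $\tau>0$ and full-support reference $\pi_0$. It is the unique solution of $\pi_i\propto\pi_{0,i}\exp\{(A\pi)_i/\tau\}$.

**Corollary 4.1 (Itemwise decisions from a source audit).** *Let $a^1,\dots,a^R$ be interior rubric tables, with nonnegative weights $w_r$ summing to one, and let $\mu$ be uniform. Set $A=\sum_r w_rT_\mu(a^r)$, $v=\sum_r w_rb^r$ and $\pi^v_i\propto\pi_{0,i}e^{v_i/\tau}$. Let $g_r$ and $G_{\rm dep}$ be the Euclidean norms of $\theta^rP_{\mathsf C}$ and $AP_{\mathsf C}$ over the edges $i<j$. Then*

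$$G_{\rm dep}\le\frac12\sum_r w_rg_r,\qquad \|\pi_A-\pi^v\|_{\ell_1}\le\frac1{2\tau}\sum_r w_rg_r.$$

*If every member of a nonempty set $W$ beats every nonmember under every rubric, then every maximin policy of $A$ is supported on $W$.*

The same averaging applies to raters. If one randomly chosen rater casts all three votes, the pooled payoff is additive whenever each rater's own table is scalar. Disagreement among such raters creates no cyclic part.

### 4.2 Three votes determine the payoff

**Theorem 4.2 (Minimality and uniqueness).** *Let an anchor map, with any number of anchors, preserve signs and scalarity and use three votes. Then there is a constant $\lambda>0$ such that $\mathcal T_\mu(a)=\lambda T_\mu(a)$ for all $\mu$ and $a$. No anchor map that uses two votes preserves both signs and scalarity.*

### 4.3 A certificate without bounded logits

The lower bound in (4.1) deteriorates exponentially in $\alpha$ and says nothing about unanimous comparisons. A uniform converse holds on the scale used to train reward models. With $\sigma(t)=1/(1+e^{-t})$ and Bernoulli divergence $\mathrm{kl}$, define the excess log-loss of the best Bradley–Terry fit:

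$$K_\mu(a)=\inf_{u\in\mathbb R^m}\mathbb E_{ij}\,\mathrm{kl}\big(p_{ij}\,\|\,\sigma(u_i-u_j)\big).$$

**Theorem 4.3 (Range-free converse).** *For every $m$, table $a$, anchor law $\mu$ and $\varepsilon\in(0,1/2]$,*

$$\|T_\mu(a)P_{\mathsf C}\|_1\le\varepsilon\quad\Longrightarrow\quad K_\mu(a)\le50\sqrt{\varepsilon\log(2/\varepsilon)}.$$

The proof orders responses by win rate and shows that few margins oppose this order. Pairing the residual with the logits then converts a signed average into a nonnegative triangle energy. The scores are built last, as a cumulative hazard along the order. This avoids reading all scores from one pivot response, which is unstable when comparisons with the pivot are nearly unanimous.

### 4.4 What more anchors cannot achieve

**Theorem 4.4 (The square root is unavoidable).** *Let an anchor map with $s$ anchors and $|H|\le1$ preserve scalarity. For every $m$ divisible by three, there is a table such that, for uniform $\mu$,*

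$$K_\mu(a)\ge\frac{2\log2}{m},\qquad \|\mathcal T_\mu(a)P_{\mathsf C}\|_1\le\frac{(s+3)^3}{m^2}.$$

Hence no such map supports a bound $K_\mu(a)=o(\sqrt\varepsilon)$ uniformly in $m$. One anchor is optimal up to a factor of order $\sqrt{\log(1/\varepsilon)}$.

The maximin policy of the expected-win table wins at least half of the time against each response. That guarantee is lost entirely under every anchor map preserving signs and scalarity, including ours.

**Theorem 4.5 (No win-rate guarantee).** *Let an anchor map preserve signs and scalarity, and let $\delta>0$. There is an interior table for which, with uniform $\mu$, the payoff $\mathcal T_\mu(a)$ has a unique maximin policy $\pi$, and $\sum_j p_{ij}\pi_j\ge1-\delta$ for some response $i$.*

The theorem depends on fixing the anchor law in advance. By (3.2), $T_\mu(a)\mu=a\mu$. If $\mu$ is itself maximin for $a$, it therefore remains maximin for $T_\mu(a)$.

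## 5 Examples

Three exact calculations with uniform anchors separate the mechanisms. Entries are listed in the order $AB,BC,AC$.

| Margins | Scalar source | Margin circulation | Anchored payoff | Anchored circulation |
|---|---|---|---|---|
| $\frac12,\frac12,\frac45$ | yes | $\frac15$ | $\frac{13}{30},\frac{13}{30},\frac{13}{15}$ | $0$ |
| $\frac25,\frac25,\frac45$ | no | $0$ | $\frac{134}{375},\frac{134}{375},\frac{316}{375}$ | $-\frac{16}{125}$ |
| $.1,\ .6,\ .1$ | no | $.6$ | $.098,\ .598,\ .102$ | $.594$ |

In the first row, anchoring removes circulation created by the transform. In the second, it reveals circulation hidden by the transform. In the third, win rates rank $B$ first, with $b_B=1/6$ and $b_A=1/15$. The anchored maximin policy selects $A$, which beats both rivals.

## 6 Discussion

Bounded deployment and itemwise structure are compatible once a comparison may involve a third response. Within the class of anchor maps, three votes are necessary and determine the payoff. The resulting reward is a win rate against the anchors, so it depends on the anchor law even though it orders responses by Bradley–Terry score. What remains of the edgewise obstruction is the loss of the worst-case win-rate guarantee.

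Two quantitative questions remain open. We do not know whether the logarithm in Theorem 4.3 is necessary. The theorem also applies when the larger norm $\|T_\mu(a)P_{\mathsf C}\|_2$ is at most $\varepsilon$, but we have not determined the best exponent for that norm.

## A Proofs

### A.1 Hodge identities and faithful deployment

Define

$$f_{ijk}=a_{ij}+a_{jk}+a_{ki}+a_{ij}a_{jk}a_{ki}=4(p_{ij}p_{jk}p_{ki}-p_{ji}p_{kj}p_{ik}).\tag{A.1}$$

This array is alternating: it changes sign when two indices are exchanged. For skew $M$ and alternating $F$, cyclic relabeling gives

$$\mathbb E[M_{ij}F_{ijk}]=\tfrac13\mathbb E[\partial M_{ijk}F_{ijk}].\tag{A.2}$$

Since $\partial(MP_{\mathsf C})=\partial M$, it follows that $\mathbb E(\partial M)^2=3\|MP_{\mathsf C}\|_2^2$.

*Proof of Proposition 3.1.* We have $a_{ij}(1-a_{ik}a_{jk})=a_{ik}-a_{jk}+f_{ijk}$. Averaging over $k$ gives (3.2), with $\xi_{ij}=\mathbb E_kf_{ijk}$. Alternation gives $\mathbb E_j\xi_{ij}=0$, so $\xi P_{\mathsf C}=\xi$, while $P_{\mathsf C}$ annihilates $b_i-b_j$. In $\mathbb E_ka_{ik}a_{jk}$, the terms $k=i,j$ vanish and the other products lie in $[-1,1]$. This bounds $d_{ij}$. □

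*Proof of Proposition 3.2.* Take scores $u_i=-Li$ with $L>0$. Additivity gives

$$\lambda_+\ge M_{1m}=\sum_{i<m}M_{i,i+1}\ge(m-1)\lambda_-\tanh(L/2).$$

Let $L\to\infty$. □

*Proof of Theorem 4.1.* The kernel is cubic and $0\le d_{ij}\le2$. Moreover, $d_{ij}>0$ if $a$ is interior or $\mu$ has full support, which proves the sign claims. For an interior table put $\kappa=\partial\theta$. The addition formula gives

$$f_{ijk}=\frac{\sinh(\kappa_{ijk}/2)}{\cosh(\theta_{ij}/2)\cosh(\theta_{jk}/2)\cosh(\theta_{ki}/2)}.\tag{A.3}$$

Thus $f$ vanishes on Bradley–Terry tables and, by continuity, on their limits. This proves scalarity preservation. Conversely, if $T_\mu(a)$ is additive, Theorem 4.3 gives $K_\mu(a)=0$. (Its proof in Section A.3 does not use the present theorem.) For full-support $\mu$, Pinsker's inequality then makes $a$ a limit of Bradley–Terry tables.

By convexity of $\log\cosh$, the denominator in (A.3) is at least $\cosh^3(\kappa/6)$. With $t=\tanh(|\kappa|/6)$,

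$$|f|\le3t+t^3\le3\operatorname{artanh}t=|\kappa|/2.$$

By (A.2) and Cauchy–Schwarz,

$$\|\xi\|_2^2=\tfrac13\mathbb E[\partial\xi\cdot f]\le\tfrac12\|\xi\|_2\|\theta P_{\mathsf C}\|_2.$$

For the other direction, (A.3) gives $\kappa f\ge\kappa^2/\{2\cosh^3(\alpha/2)\}$. Hence

$$\|\theta P_{\mathsf C}\|_2\|\xi\|_2\ge\mathbb E[(\theta P_{\mathsf C})_{ij}\xi_{ij}]=\tfrac13\mathbb E[\kappa f]\ge\frac{\|\theta P_{\mathsf C}\|_2^2}{2\cosh^3(\alpha/2)}.\qquad\square$$

*Proof of Corollary 4.1.* For uniform $\mu$, the Euclidean edge norm is a fixed multiple of $\|\cdot\|_2$. The first bound follows from (4.1) and the triangle inequality.

By (3.2), $A$ differs from the payoff $v_i-v_j$ by $AP_{\mathsf C}$, whose entries have absolute value at most $G_{\rm dep}$. The regularized policy of $v_i-v_j$ is $\pi^v$. The second bound now follows from the inequality $\|\pi_A-\pi_{A'}\|_{\ell_1}\le\max_{ij}|A_{ij}-A'_{ij}|/\tau$ for skew $A,A'$ (Anonymous, 2027, Lemma B.4).

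The last claim uses the standard Smith-set argument. We have $A_{ij}>0$ for $i\in W$ and $j\notin W$. Suppose $A\pi\le0$ and the restriction $\pi_{W^c}$ is nonzero. If $\pi_W=0$, then $(A\pi)_i>0$ on $W$. Otherwise $0\ge\pi_W^\top A\pi=\pi_W^\top A\pi_{W^c}>0$. Both cases are contradictions. □

### A.2 Classification of three-vote maps

From now on, average $H$ over permutations of its anchors. This leaves the map unchanged and increases neither the degree nor the supremum norm of $H$.

**Lemma A.1 (Pointwise form).** *If an anchor map preserves signs, then $H(c)=0$ for every interior table $c$ with $c_{12}=0$. If it preserves scalarity, then every scalar table $c$ of size $s+3$ satisfies*

$$H(c[1,2,I])+H(c[2,3,I])+H(c[3,1,I])=0,\qquad I=(4,\dots,s+3).$$

*Proof.* In the first case, $\mathcal T_\mu(c)_{12}$ is a homogeneous polynomial of degree $s$ in $\mu$. It vanishes on the simplex, hence identically. Its coefficient of $\mu_3\cdots\mu_{s+2}$ is $s!\,H(c)$. In the second case, apply the same argument to $\partial\mathcal T_\mu(c)_{123}$ and the coefficient of $\mu_4\cdots\mu_{s+3}$. □

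*Proof of Theorem 4.2.* By Lemma A.1, $H(c)$ is $c_{12}$ times a polynomial of degree at most two that is symmetric in indices $1,2$. Put $\Gamma_{ij}=\mathbb E_ka_{ik}a_{jk}$ and $n_i=\mathbb E_ka_{ik}b_k$. Average each monomial over the anchors. A monomial containing an anchor–anchor edge that meets no other factor has mean zero. Listing the others and symmetrizing gives $\mathcal T_\mu(a)_{ij}=a_{ij}Q_{ij}$, where

$$\begin{aligned}Q_{ij}={}&c_0+c_1a_{ij}^2+c_2a_{ij}(b_i-b_j)+c_3(b_i+b_j)+c_4(b_i^2+b_j^2)+c_5(\Gamma_{ii}+\Gamma_{jj})\\&+c_6b_ib_j+c_7(n_i+n_j)+c_8\Gamma_{ij}+c_9\,\mathbb E a_{kl}^2+c_{10}\,\mathbb E b_k^2\end{aligned}$$

and the constants depend only on $H$.

Consider five responses. Response $o$ has anchor mass $t\in(0,1)$, and $\bar t=1-t$. Responses $i,j$ have mass zero, margins $y,z\in(-1,1)$ against $o$, and $a_{ij}=(y-z)/(1-yz)$. The last two responses each have mass $\bar t/2$, have mutual margin $w\in(-1,1)$, and lose surely to $i,j,o$. This table is scalar, and

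$$b_i=ty+\bar t,\quad \Gamma_{ij}=tyz+\bar t,\quad \Gamma_{ii}=ty^2+\bar t,\quad n_i=t\bar t(y-1),$$

$$\mathbb Ea_{kl}^2=2t\bar t+\bar t^{\,2}w^2/2,\qquad \mathbb Eb_k^2=t\bar t+\bar t^{\,3}w^2/4.$$

The formulas for $j$ replace $y$ by $z$. For fixed $t,w$, additivity makes $\mathcal T_{ij}=\mathcal T_{io}-\mathcal T_{jo}$ a polynomial in $(y,z)$. On the other hand,

$$\mathcal T_{ij}=c_1\frac{(y-z)^3}{(1-yz)^3}+c_2t\frac{(y-z)^3}{(1-yz)^2}+\frac{(y-z)\,Q^0(y,z)}{1-yz},$$

where $Q^0$ collects the terms of $Q_{ij}$ other than those with $c_1,c_2$, and has degree at most two. The irreducible polynomial $1-yz$ does not divide $y-z$. Therefore $c_1=c_2=0$, and $Q^0$ is a constant multiple of $1-yz$. This gives three identities for all $t,w$.

1. The coefficient of $y^2$ vanishes: $c_4t^2+c_5t=0$. Hence $c_4=c_5=0$.
2. The coefficient of $y$ vanishes: $c_3t+(c_6+c_7)t\bar t=0$. Hence $c_3=0$ and $c_6=-c_7$.
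3. The constant term and the coefficient of $yz$ sum to zero: $c_0-c_7+c_8+c_9\mathbb Ea_{kl}^2+c_{10}\mathbb Eb_k^2=0$. The coefficient of $w^2$ here is $c_9\bar t^{\,2}/2+c_{10}\bar t^{\,3}/4$. Hence $c_9=c_{10}=0$ and $c_0=c_7-c_8$.

Consequently,

$$\mathcal T_\mu(a)_{ij}=-c_8T_\mu(a)_{ij}+c_7\,a_{ij}(1-b_ib_j+n_i+n_j).$$

Now take the deterministic order $1\succ2\succ3\succ4\succ5$, with $\mu$ uniform on $\{2,4\}$. Then $(b_1,b_3,b_5)=(1,0,-1)$ and $(n_1,n_3,n_5)=(0,-1/2,0)$. The circulation on $(1,3,5)$ equals $c_7(1/2+1/2-2)$, so $c_7=0$. Sign preservation forces $-c_8>0$. If $H$ had degree at most two, the expansion would have $c_8=0$, which is impossible. □

### A.3 The range-free converse

Let $D(x\|y)=x\log(x/y)-x+y\ge0$ for $x,y>0$. This function is jointly convex and homogeneous of degree one. The next lemma converts approximate multiplicativity into scores. It uses the hazard-rate chain rule for divergence familiar from survival analysis.

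**Lemma A.2 (Scores from hazards).** *Let $q(x,t)\le1$ be measurable and bounded below by a positive constant on $0\le x\le t\le1$. Set*

$$J=\iiint_{x<t<z}D\big(q(x,t)q(t,z)\,\|\,q(x,z)\big).$$

*For every $\eta>0$ there is a bounded function $U$ with*

$$\iint_{x<t}D\big(q(x,t)\,\|\,e^{U(t)-U(x)}\big)\le2\eta+J/\eta.$$

*Proof.* Define

$$\ell(t)=\int_t^1q(t,z)\,dz,\qquad \gamma(t)=\max\{\ell(t),\eta\},\qquad U(t)=-\log\gamma(t)-\int_0^t\frac{dz}{\gamma(z)}.$$

Fix $x<1$. For $x\le t<1$, put

$$Q(t)=q(x,t),\quad S(t)=\int_t^1Q(z)\,dz,\quad \widehat Q(t)=e^{U(t)-U(x)},\quad \widehat S(t)=\gamma(t)\widehat Q(t).$$

Both $S$ and $\widehat S$ are absolutely continuous, with $S'=-Q$ and $\widehat S'=-\widehat Q$ almost everywhere. Differentiation gives

$$D(Q\|\widehat Q)+\frac d{dt}D(S\|\widehat S)=D(Q\|S/\gamma).$$

At $t=x$ we have $D(S\|\widehat S)=D(\ell(x)\|\gamma(x))\le\eta$. Integrate up to $t_1<1$, drop the nonnegative terminal term, and let $t_1\uparrow1$. This gives

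$$\int_x^1D(Q\|\widehat Q)\le\eta+\int_x^1D(Q\|S/\gamma).\tag{A.4}$$

We bound the last integrand in two cases. First suppose $\ell\ge\eta$ or $Q\eta\le S$. Then either $\gamma=\ell$, or $Q\ell\le Q\gamma\le S$. Since $D(\cdot\|S)$ decreases on $(0,S]$,

$$D(Q\|S/\gamma)=\frac{D(Q\gamma\|S)}{\gamma}\le\frac{D(Q\ell\|S)}{\eta}\le\frac1\eta\int_t^1D\big(q(x,t)q(t,z)\,\|\,q(x,z)\big)\,dz.$$

The last step is the log-sum inequality. In the remaining case, $\gamma=\eta$ and $S<Q\eta\le\eta$, so $D(Q\|S/\eta)\le Q\log(\eta/S)$. Since $Q=-S'$, this case contributes at most $\int_0^\eta\log(\eta/v)\,dv=\eta$ to the integral. Substitute both bounds in (A.4) and integrate over $x$. □

*Proof of Theorem 4.3.* Discard responses of mass zero. Relabel the others so that $b_1\ge\dots\ge b_m$, and put $L=\log(2/\varepsilon)>1$.

**Step 1: few margins oppose the order.** For $i<j$, set $\beta_{ij}=\beta_{ji}=(-a_{ij})_+$, and set $\beta_{ii}=0$. If $i<j$ and $a_{ij}<0$, then (3.2) gives $\xi_{ij}\le a_{ij}d_{ij}\le0$. Therefore

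$$\beta_{ij}d_{ij}\le|\xi_{ij}|\quad\text{for all }i,j.\tag{A.5}$$

Let $\bar\beta_i=\mathbb E_j\beta_{ij}$. Use $\beta_{ik}\le1$, symmetrize in $j,k$, and apply $|y-z|\le1-yz$ on $[-1,1]^2$:

$$\begin{aligned}\mathbb E_j\beta_{ij}d_{ij}&\ge\mathbb E_{jk}\,\beta_{ij}\beta_{ik}(1-a_{ik}a_{jk})\\&=\mathbb E_{jk}\,\beta_{ij}\beta_{ik}\{1-\tfrac12a_{jk}(a_{ik}-a_{ij})\}\\&\ge\tfrac12\mathbb E_{jk}\,\beta_{ij}\beta_{ik}(1+a_{ij}a_{ik})\ \ge\ \tfrac12\bar\beta_i^2.\end{aligned}$$

Together with (A.5), this yields

$$\mathbb E\bar\beta_i^2\le2\varepsilon,\qquad \mathbb E\beta_{ij}\le\sqrt{2\varepsilon}.\tag{A.6}$$

**Step 2: clipping keeps the residual of order $\varepsilon$.** Define tables $a'$ and $\tilde a$ by $a'_{ij}=(a_{ij})_+$ and $\tilde a_{ij}=\min\{a'_{ij},1-\varepsilon\}$ for $i<j$. On one triangle, write $(x,y,z)=(a_{ij},a_{jk},a_{ki})$, and let $\delta_x,\delta_y,\delta_z$ be the changes from $a$ to $a'$. Then

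$$\begin{aligned}f'-f={}&\delta_x(1+yz)+\delta_y(1+zx)+\delta_z(1+xy)\\&+\delta_x\delta_y(z+\delta_z)+\delta_y\delta_zx+\delta_z\delta_xy.\end{aligned}$$

Each of the first three terms has mean absolute value $\mathbb E\beta_{ij}d_{ij}\le\varepsilon$. Each of the last three has mean absolute value at most $\mathbb E\bar\beta_i^2\le2\varepsilon$. The polynomial $f$ is 2-Lipschitz in each margin, so passing from $a'$ to $\tilde a$ changes it by at most $6\varepsilon$. The residual of $\tilde a$ therefore satisfies

$$\|\tilde\xi\|_1\le\varepsilon+9\varepsilon+6\varepsilon=16\varepsilon.$$

Its logits satisfy $0\le\tilde\theta_{ij}\le L$ for $i\le j$.

**Step 3: a nonnegative energy.** Let $\tilde\kappa=\partial\tilde\theta$. By (A.2),

$$\mathbb E[\tilde\kappa\tilde f]=3\,\mathbb E[\tilde\theta_{ij}\tilde\xi_{ij}]\le48\varepsilon L.$$

For $i\le j$, put $q_{ij}=e^{-\tilde\theta_{ij}}\in[e^{-L},1]$. For $i\le j\le k$,

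$$\tilde\kappa_{ijk}=\log\frac{q_{ik}}{q_{ij}q_{jk}},\qquad \tilde f_{ijk}=4\tilde p_{ij}\tilde p_{jk}\tilde p_{ik}\,(q_{ik}-q_{ij}q_{jk}).$$

The three probabilities are at least $1/2$, and $(y-x)\log(y/x)=D(x\|y)+D(y\|x)$. Hence

$$\tilde\kappa_{ijk}\tilde f_{ijk}\ge\tfrac12D(q_{ij}q_{jk}\,\|\,q_{ik}).$$

Partition $[0,1]$ into consecutive intervals $I_i$ of lengths $\mu_i$, and regard all arrays as step functions. The product $\tilde\kappa\tilde f$ is symmetric in its three indices, so its mean is six times its integral over $x<t<z$. Thus $J\le16\varepsilon L$ in Lemma A.2. Taking $\eta=\sqrt{8\varepsilon L}$ gives a function $U$ such that $\hat q(x,t)=e^{U(t)-U(x)}$ satisfies

$$\iint_{x<t}D(q\|\hat q)\le8\sqrt{2\varepsilon L}.\tag{A.7}$$

**Step 4: return to the original table.** Fix $x<t$ and write

$$y=\frac{1-a(x,t)}2,\qquad \tilde y=\frac q{1+q},\qquad \hat y=\frac{\hat q}{1+\hat q}.$$

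Then $\tilde y$ is $y$ clipped to $[\varepsilon/2,1/2]$. The difference $\Delta=|y-\tilde y|$ satisfies $\Delta\le\tilde y\le q$ and $\Delta\le(\beta+\varepsilon)/2$. Expand

$$\mathrm{kl}(y\|\hat y)=\mathrm{kl}(y\|\tilde y)+\mathrm{kl}(\tilde y\|\hat y)+(y-\tilde y)\log(q/\hat q).$$

The first term is at most $\Delta^2/\{\tilde y(1-\tilde y)\}\le2\Delta$. The second is at most $D(q\|\hat q)$, because

$$(1+q)\,\mathrm{kl}(\tilde y\|\hat y)=D(q\|\hat q)-D(1+q\,\|\,1+\hat q).$$

For the third, put $w=\log(\hat q/q)$. Then $|w|\le e^w-w=1+D(q\|\hat q)/q$, so this term is at most $\Delta+D(q\|\hat q)$. Altogether,

$$\mathrm{kl}(y\|\hat y)\le2D(q\|\hat q)+\tfrac32(\beta+\varepsilon).$$

Both orientations of a pair have the same divergence. By (A.6) and (A.7),

$$\int_0^1\!\!\int_0^1\mathrm{kl}\big(p(x,t)\,\|\,\sigma(U(x)-U(t))\big)\le32\sqrt{2\varepsilon L}+\tfrac32(\sqrt{2\varepsilon}+\varepsilon)\le50\sqrt{\varepsilon L}.$$

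Finally, draw $t_i$ uniformly from $I_i$, independently, and set $u_i=U(t_i)$. For $i\ne j$, the expected weighted loss of the pair equals the integral over $I_i\times I_j$. The diagonal losses are zero. Some realization of $u$ therefore satisfies the same bound. □

### A.4 Lower bounds for all anchor maps

*Proof of Theorem 4.4.* Divide the responses into $m/3$ ordered blocks of three. Each block is a deterministic three-cycle, and earlier blocks surely beat later ones.

For any scores, the three score differences around a block sum to zero. By convexity of $t\mapsto\log(1+e^{-t})$, the three log-losses sum to at least $3\log2$. Each unordered pair has weight $2/m^2$, so $K_\mu(a)\ge2\log2/m$.

Now draw $i,j,k$ and the $s$ anchors independently. If these $s+3$ draws contain no complete block, their induced table is a deterministic order, with ties only between repeated responses. Such a table is scalar, so the circulation of $H$ on $(i,j,k)$ vanishes by Lemma A.1. In all cases that circulation has absolute value at most three. Three specified draws form a complete block with probability $2/m^2$. A union bound gives

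$$\|\mathcal T_\mu(a)P_{\mathsf C}\|_1\le3\binom{s+3}3\frac2{m^2}\le\frac{(s+3)^3}{m^2}.\qquad\square$$

*Proof of Theorem 4.5.* First place all anchor mass on one response $o$. Then $\mathcal T_{ij}=\phi(a_{ij},a_{io},a_{jo})$ for a continuous function $\phi$ on $[-1,1]^3$. Put $F(y)=\phi(y,y,0)$. Whenever the triple $(i,j,o)$ is scalar, additivity gives $\phi(x,y,z)=F(y)-F(z)$. Sign preservation makes $F$ strictly increasing on $(-1,1)$, and hence on $[-1,1]$. Therefore

$$\phi(1,1,1)=0,\qquad \phi(1,1,\tfrac12)=F(1)-F(\tfrac12)>0.$$

Continuity and sign preservation also give $\phi(0,1,\tfrac12)=0$ and $\zeta:=\phi(1,\tfrac12,1)\ge0$.

Take responses $X,Y,Z$ with margins $1,1,\tfrac12$ against $o$, and set $a_{XY}=a_{ZX}=1$. Set $a_{YZ}=0$ if $\zeta>0$, and $a_{YZ}=1$ if $\zeta=0$. Then

$$(\mathcal T_{YZ},\mathcal T_{ZX},\mathcal T_{XY})=\begin{cases}(0,\zeta,0),&\zeta>0,\\ \big(F(1)-F(\tfrac12),0,0\big),&\zeta=0.\end{cases}\tag{A.8}$$

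For $N\ge3$, replace each listed margin equal to $1$ by $1-1/N$, and replace $a_{YZ}=0$ by $1/N$ if it occurs. Replace $o$ by $N$ mutually tied copies, and use uniform anchors on the $N+3$ responses. All $s$ anchors are copies of $o$ with probability tending to one. Since $H$ is continuous and bounded, the three payoffs converge to (A.8).

For each $N$ the table is interior, so its signs are preserved. The responses $X,Y,Z$ form a strict cycle and beat every copy of $o$. By the Smith-set argument in Section A.1, every maximin policy is supported on $\{X,Y,Z\}$. The restricted skew matrix $M$ has a one-dimensional kernel, spanned by the positive vector $\nu=(\mathcal T_{YZ},\mathcal T_{ZX},\mathcal T_{XY})$. If $M\pi\le0$, then $\nu^\top M\pi=0$ forces $M\pi=0$. The maximin policy is therefore unique and proportional to $\nu$.

If $\zeta>0$, this policy converges to the point mass on $Y$, which loses to $X$ with probability tending to one. If $\zeta=0$, it converges to the point mass on $X$, which loses to $Z$ with probability tending to one. A sufficiently large $N$ proves the claim. □
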